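\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,stmaryrd,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}_{\ell,L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\range}[1]{\llbracket #1\rrbracket}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Price of Regularity: The Exact Approximation Threshold\\ for Smooth and Strongly Convex Brenier Potentials}
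\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transport map estimated from data can be stabilized by requiring that it be the gradient of an $\ell$-strongly convex and $L$-smooth function. \citet{paty} proposed to choose, among such maps, one that brings a measure $\mu$ closest to a measure $\nu$ in Wasserstein distance. For discrete measures they reduced this to a finite program, which is not convex and is handled in practice by alternating minimization. We determine how well that program can be solved in polynomial time. The answer is the ratio
\[
\rho=1+\frac{L-\ell}{2\sqrt{\ell L}} .
\]
In any dimension, one semidefinite program returns a potential that has exactly the prescribed regularity and whose Wasserstein error is at most $\rho$ times the optimum, up to solver accuracy. For all fixed $0<\ell<L$, achieving any smaller constant is NP-hard. If $\ell=0$, or if regularity is only imposed on each of two half-spaces separately, achieving any constant is NP-hard.
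\end{abstract}

\section{INTRODUCTION}

Applications of optimal transport (OT) such as domain adaptation and color transfer need a map that can be evaluated away from the data and that is not too sensitive to sampling noise. For the quadratic cost, optimal maps are gradients of convex potentials \citep{brenier}, and between suitable measures they are Lipschitz \citep{caffarelli}. Smoothness and strong convexity of the potential have become the standard assumptions under which these maps are estimated \citep{hutter,manole,balakrishnan}. Real data need not satisfy them. One then has to find the best regular map, although no regular map fits exactly.

\textbf{Nearest Brenier Potentials.} \citet{paty} formalized this task as the minimization of $W_2(\nabla f_\sharp\mu,\nu)$ over all $\ell$-strongly convex and $L$-smooth $f$. They call a minimizer a smooth strongly convex nearest Brenier (SSNB) potential. Their Theorem~1 reduces the problem, for discrete measures, to a finite program in a coupling and in the values and gradients of $f$. The program is convex in each of these two blocks but not jointly, and they alternate between the blocks. On the line they solve it exactly, by projecting the barycentric map of the optimal coupling. \citet{tanguy} extend the framework to other classes of maps and show that the reduction to a projection fails in the plane. Alternating minimization is still the method in use \citep{zhou}. We know of no hardness result for the problem. The best guarantees we can extract from the literature come from the stability bounds of \citet{manole} and \citet{balakrishnan}, which give the approximation ratio $\sqrt{L/\ell}$ and a slight refinement of it (Remark~\ref{rem:baseline}).

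\textbf{Convex Relaxations and Hardness.} \citet{pal} convexify general alignment problems by making the parameter of the map random, under an independence constraint. Their relaxation is exact, but turning it into a linear program requires a discretization of the parameter set, which here has dimension $n(d+1)$ for $n$ points in $\Rd$. Our relaxation also randomizes the parameter, and keeps only two moments. It is an instance of the lift-and-project method \citep{sherali,lovasz}; see \citet{chen} for a related relaxation of the Gromov--Wasserstein problem. Hardness is known for some neighboring problems, including linear regression with an unknown permutation \citep{pananjady} and Wasserstein barycenters \citep{altschuler}.

\textbf{Contributions.} We replace the nonconvex program of \citet[Theorem~1]{paty} by a convex one with a global guarantee, and prove that this guarantee is the best possible.
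\begin{enumerate}
\item We give a semidefinite program (SDP) of polynomial size from which one reads off an admissible potential with error at most $\rho=1+(L-\ell)/(2\sqrt{\ell L})$ times the optimum (Theorem~\ref{thm:sdp}). Nothing is assumed about the two discrete measures.
\item We show that every ratio below $\rho$ is NP-hard to achieve, for each fixed pair $\ell<L$ (Theorem~\ref{thm:hard}). In particular, computing an SSNB potential is NP-hard, however close $L/\ell$ is to $1$.
\item \citet{paty} also allow regularity to hold only on the cells of a partition. We show that, with two cells, it is NP-hard even to decide whether the error can be zero (Proposition~\ref{prop:local}).
\item We transfer the guarantee from samples to the underlying measures, without assuming that a regular Brenier potential exists (Proposition~\ref{prop:stat}).
\end{enumerate}

\section{REGULAR POTENTIALS ON DISCRETE MEASURES}

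We write $\range{n}=\{1,\dots,n\}$. For $0\le\ell<L$, let $\F$ be the set of $\ell$-strongly convex functions on $\Rd$ with $L$-Lipschitz gradient. We leave out the case $\ell=L$, where $\nabla f(x)=Lx+b$ and the best $b$ matches the means.

\textbf{The SSNB Problem.} Except in Section~\ref{sec:stat}, $\mu=\sum_{i=1}^n a_i\delta_{x_i}$ and $\nu=\sum_{j=1}^m b_j\delta_{y_j}$ are probability measures on $\Rd$, each listed with distinct atoms and positive weights. Let $\mathcal U(a,b)$ be the set of nonnegative matrices with row sums $a$ and column sums $b$. Put
\[
\err(f)=W_2(\nabla f_\sharp\mu,\nu)=\Big(\min_{P\in\mathcal U(a,b)}\sum_{i,j}P_{ij}\|\nabla f(x_i)-y_j\|^2\Big)^{1/2},
\qquad \OPT=\min_{f\in\F}\err(f).
\]
The minimum is attained \citep{paty,tanguy}. An algorithm has ratio $r$ if it always returns some $f\in\F$ with $\err(f)\le r\,\OPT$.

\textbf{Interpolation.} A potential is represented by the vector $\theta=(u,z)\in\R^n\times(\Rd)^n$ of its values and gradients at the $x_i$. For $i,k\in\range n$ define the concave quadratic polynomial
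\begin{equation}\label{eq:g}
\begin{split}
g_{ik}(\theta)={}&2(L-\ell)\big(u_k-u_i-\dotp{z_i}{x_k-x_i}\big)-\|z_k-z_i\|^2\\
&+2\ell\dotp{z_k-z_i}{x_k-x_i}-\ell L\|x_k-x_i\|^2 .
\end{split}
\end{equation}
By the interpolation theorem of \citet{taylor}, some $f\in\F$ satisfies $f(x_i)=u_i$ and $\nabla f(x_i)=z_i$ for all $i$ if and only if $g_{ik}(\theta)\ge0$ for all $i,k$. This gives the program of \citet[Theorem~1]{paty}:
\begin{equation}\label{eq:ssnb}
\OPT^2=\min\Big\{\sum_{i,j}P_{ij}\|z_i-y_j\|^2\ :\ P\in\mathcal U(a,b),\ g_{ik}(\theta)\ge0\ \ \forall i,k\Big\}.
\end{equation}
Given a feasible $\theta$, they evaluate an interpolant at a new point by solving a small convex program. That step applies unchanged here, so our task is to find $\theta$.

\textbf{Cyclic Monotonicity.} The values $u_i$ can be eliminated. Given $z$, put
\begin{equation}\label{eq:w}
\alpha_i=z_i-\ell x_i,\qquad \beta_i=Lx_i-z_i,\qquad w(i,k)=\dotp{\alpha_i}{\beta_k-\beta_i},
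\end{equation}
and view $w(i,k)$ as the weight of the arc from $i$ to $k$ in the complete directed graph on $\range n$. The next lemma restates the interpolation theorem as a cyclic monotonicity condition in the sense of \citet{rockafellar}.

\begin{lemma}\label{lem:cycle}
The following are equivalent:
\begin{enumerate}
\item[(a)] some $f\in\F$ has $\nabla f(x_i)=z_i$ for all $i$;
\item[(b)] some $\phi\in\R^n$ has $w(i,k)\le\phi_k-\phi_i$ for all $i,k$;
\item[(c)] no simple cycle has positive total weight.
\end{enumerate}
When they hold, every cycle $i_1,\dots,i_s,i_{s+1}=i_1$ satisfies
\begin{equation}\label{eq:strict}
\sum_{a=1}^s\dotp{z_{i_{a+1}}}{x_{i_{a+1}}-x_{i_a}}\ \ge\ \frac1{2(L-\ell)}\sum_{a=1}^s\|\alpha_{i_{a+1}}-\alpha_{i_a}\|^2 .
\end{equation}
\end{lemma}

All proofs are in Appendix~\ref{app}.

\section{A CONVEX PROGRAM FOR NEAREST BRENIER POTENTIALS}

Problem~\eqref{eq:ssnb} is not convex because the coupling multiplies the gradients. We make these products variables in their own right.

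\textbf{Matrix-Valued Couplings.} Let $M$ be a symmetric matrix of order $1+n(d+1)$, indexed by the entries of $(1,\theta)$. For a polynomial $g(\theta)=(1,\theta)^\top G\,(1,\theta)$ with $G$ symmetric, write $M[g]=\tr(GM)$. If $M=\E[(1,\Theta)(1,\Theta)^\top]$ is the moment matrix of a random vector $\Theta$, then $M[g]=\E\,g(\Theta)$.

\begin{definition}
The lifted SSNB problem is the following SDP in the matrices $M$ and $M^{ij}$, $i\in\range n$, $j\in\range m$:
\begin{equation}\label{eq:sdp}
\begin{aligned}
\inf\quad&\sum_{i,j}M^{ij}\big[\|z_i-y_j\|^2\big]\\
\mathrm{s.t.}\quad&M[1]=1,\qquad \sum_jM^{ij}=a_iM\quad\forall i,\qquad \sum_iM^{ij}=b_jM\quad\forall j,\\
&M^{ij}\succeq0,\qquad M^{ij}[g_{ik}]\ge0\qquad\forall i,\ \forall j,\ \forall k\ne i .
\end{aligned}
\end{equation}
The mean of a feasible point is $\bar\theta=(\bar u,\bar z)=M[\theta]$, taken coordinatewise.
\end{definition}

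The matrix $M$ describes a random potential. The matrix $M^{ij}$ describes the same potential on the event that $x_i$ is sent to $y_j$. The rounding step simply keeps the mean.

\begin{theorem}\label{thm:sdp}
Let $0<\ell<L$ and
\[
\rho=1+\frac{L-\ell}{2\sqrt{\ell L}} .
\]
The value of~\eqref{eq:sdp} is at most $\OPT^2$. The mean of any feasible point is interpolated by some $\bar f\in\F$. If that point has objective value $v$, every such $\bar f$ satisfies
\[
W_2(\nabla\bar f_\sharp\mu,\nu)\le\rho\sqrt v .
\]
Moreover, for rational $\mu,\nu,\ell,L$ and $\eps\in(0,1)$, one can compute the values and gradients at the $x_i$ of some $\hat f\in\F$ with
\[
\err(\hat f)\le(1+\eps)\,\rho\,\OPT
\]
in deterministic time polynomial in the input length and $\log(1/\eps)$.
\end{theorem}

The proof draws a target, and then two source points that are independent given this target. Averaging the interpolation inequality between the two sources makes the function values cancel. What remains bounds the fluctuation of the gradients around their mean in terms of the transport residual.

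\begin{remark}\label{rem:baseline}
We compare $\rho$ with what earlier results imply. Let $\kappa=L/\ell$, let $\pi$ be an optimal coupling of $\mu$ and $\nu$, and let $f_\star$ be an SSNB potential. Theorem~3 of \citet{balakrishnan}, applied to the pairs $(\mu,\nabla{f_\star}_\sharp\mu)$ and $(\mu,\nu)$, gives $\int\|y-\nabla f_\star(x)\|^2d\pi\le\kappa\,\OPT^2$. The least-squares fit $f\in\F$ to $\pi$ therefore has ratio $\sqrt\kappa$. Since $\nabla f$ is a projection onto a convex set, and $\|\nabla f-\nabla f_\star\|_{L^2(\mu)}\ge\err(f)-\OPT$, one even has
\[
\err(f)^2+(\err(f)-\OPT)^2\le\kappa\,\OPT^2,
\]
which is the ratio $(1+\sqrt{2\kappa-1})/2$. Our ratio is smaller for every $\kappa>1$, because $\kappa-\rho^2-(\rho-1)^2=\frac12(\kappa-1)(1-\kappa^{-1/2})^2$. For $\kappa=100$ the three ratios are $10$, about $7.55$, and $5.95$.
\end{remark}

Alternating minimization with exact steps never increases the error. It can thus be started from $\bar\theta$ without losing the guarantee.

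\section{OPTIMALITY OF THE RATIO AND THE LINK WITH LABEL COVER}

The constant of Theorem~\ref{thm:sdp} belongs to the problem and not only to our relaxation. We set $\rho=\infty$ when $\ell=0$.

\begin{theorem}\label{thm:hard}
Fix rationals $0\le\ell<L$ and $1\le\rho'<\rho$. Given rational discrete measures $\mu,\nu$ and a rational $\tau>0$, it is NP-hard to distinguish $\OPT^2\le\tau$ from $\OPT^2>\rho'^2\tau$. The dimension is part of the input, and the result holds even when all numerators and denominators are written in unary.
\end{theorem}

The squared error of a given $\theta$ is the value of a linear program. Unless $\mathrm P=\mathrm{NP}$, it follows that the infimum of the ratios of polynomial-time algorithms for~\eqref{eq:ssnb} is exactly $\rho$.

\textbf{Where the Constant Comes From.} Call a vertex of $\{\pm1\}^q$ even or odd according to its number of negative entries. Let $\mu$ be uniform on the even vertices, and let $\nu$ be uniform on the odd vertices multiplied by some $c\in[\ell,L]$. The map $x\mapsto cx$ has error $2c$. Now choose one coordinate and lower its slope from $c$ to $c-\lambda$. Matching along that coordinate gives error $2c-\lambda$. The new slope may be less than $\ell$, and even negative, because two even vertices differ in at least two coordinates. Indeed, by Lemma~\ref{lem:cycle} the new gradients can be interpolated as soon as
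\[
\psi(c)+\psi(c-\lambda)\ge0,\qquad\text{where }\psi(a)=(a-\ell)(L-a).
\]
For $\ell>0$ and $H=2\ell L/(\ell+L)$, this holds with equality at $c=\rho H$ and $\lambda=2(\rho-1)H$. Choosing a coordinate then divides the error by $\rho$.

\textbf{Making the Choice Hard.} The reduction has one such cube for each left vertex of a Label Cover instance, and coordinates play the role of labels. Further points are placed so that lowering a slope forces the gradient to move at one ``counter'' of each neighboring vertex. Moving a counter has a small cost, in the spirit of the minimization version of Label Cover \citep{kortsarz}. Consistent labels share their counters and pay little. If no labeling satisfies more than a small fraction of the edges, the counters cost too much for any appreciable gain.

\textbf{Local Regularity.} For a partition of $\Rd$, the program of \citet{paty} keeps the constraint $g_{ik}\ge0$ only when $x_i$ and $x_k$ lie in the same cell. Equivalently, each cell has its own potential in $\F$. Theorem~\ref{thm:sdp} cannot be extended to this setting, unless $\mathrm P=\mathrm{NP}$.

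\begin{proposition}\label{prop:local}
Fix rationals $0\le\ell<L$. Given rational discrete measures $\mu,\nu$ and a partition of $\Rd$ into two half-spaces, it is NP-hard to decide whether the local version of~\eqref{eq:ssnb} has value $0$. Hence achieving any finite ratio for that version is NP-hard.
\end{proposition}

\section{ESTIMATION FROM SAMPLES}\label{sec:stat}

Now let $\mu,\nu$ be arbitrary probability measures with finite second moments, and let $\hat\mu,\hat\nu$ be discrete approximations of them. Following \citet{paty}, a potential $\hat f$ fitted to $(\hat\mu,\hat\nu)$ yields the estimate $\widehat W_2=\|\mathrm{Id}-\nabla\hat f\|_{L^2(\mu)}$ of $W_2(\mu,\nu)$. Their consistency result (their Proposition~2) concerns a global minimizer of~\eqref{eq:ssnb}, which is hard to compute by Theorem~\ref{thm:hard}. Their argument also covers the potential of Theorem~\ref{thm:sdp}.

\begin{proposition}\label{prop:stat}
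Let $\hat f$ be given by Theorem~\ref{thm:sdp} for $(\hat\mu,\hat\nu)$, and put $r=(1+\eps)\rho$. Then
\[
\big|W_2(\mu,\nu)-\widehat W_2\big|\le W_2(\nabla\hat f_\sharp\mu,\nu)\le r\inf_{f\in\F}W_2(\nabla f_\sharp\mu,\nu)+(1+r)\big(L\,W_2(\hat\mu,\mu)+W_2(\hat\nu,\nu)\big).
\]
\end{proposition}

For empirical measures the last term tends to zero almost surely. If $\nu=\nabla f_\sharp\mu$ for some $f\in\F$, the estimator is therefore consistent. Computable estimators with good rates were already known in that case \citep{manole}. The interest of the bound is its leading constant when no such $f$ exists.

\section{CONCLUSION}

Nearest Brenier potentials with global regularity can be approximated in polynomial time within any factor above $1+(L-\ell)/(2\sqrt{\ell L})$, and within no factor below it unless $\mathrm P=\mathrm{NP}$. Both strong convexity and global regularity are needed for a constant factor. Two questions remain. Our SDP has $nm$ blocks of order $1+n(d+1)$ and we have not tested it numerically, so a cheaper algorithm with the same ratio would be useful. Our hard instances have growing dimension, and we do not know the threshold for a fixed $d\ge2$.

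\appendix
\section{PROOFS}\label{app}

\paragraph{Proof of Lemma~\ref{lem:cycle}.}
Expanding $\|\alpha_k-\alpha_i\|^2$ shows that
\begin{equation}\label{eq:g2}
g_{ik}(\theta)=2(L-\ell)\Big(u_k-u_i-\dotp{z_i}{x_k-x_i}-\frac\ell2\|x_k-x_i\|^2\Big)-\|\alpha_k-\alpha_i\|^2 .
\end{equation}
Change variables from $u_i$ to $\phi_i=(L-\ell)(u_i-\frac\ell2\|x_i\|^2)-\frac12\|\alpha_i\|^2$. Since $(L-\ell)x_i=\alpha_i+\beta_i$, we get $g_{ik}=2(\phi_k-\phi_i-w(i,k))$. So (a) and (b) are equivalent by the interpolation theorem. Summing (b) along a cycle gives (c). Under (c), let $\phi_k$ be the largest weight of a walk ending at $k$. This is finite, satisfies (b), and can be computed in polynomial time by the Bellman--Ford algorithm. Finally, \eqref{eq:strict} follows from~\eqref{eq:g2} by summing the inequalities $g_{i_{a+1}i_a}\ge0$. \qed

\paragraph{Proof of Theorem~\ref{thm:sdp}.}
\emph{Step 1: feasibility.} If $(\theta,P)$ is feasible for~\eqref{eq:ssnb}, then $M=(1,\theta)(1,\theta)^\top$ and $M^{ij}=P_{ij}M$ are feasible for~\eqref{eq:sdp}, with the same objective value. So the value of~\eqref{eq:sdp} is at most $\OPT^2$.

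Now take any feasible point of~\eqref{eq:sdp}. A positive semidefinite matrix with corner entry $1$ is the moment matrix of a (possibly degenerate) Gaussian vector. As $g_{ik}$ is concave, Jensen's inequality gives
\[
g_{ik}(\bar\theta)\ge M[g_{ik}]=\frac1{a_i}\sum_jM^{ij}[g_{ik}]\ge0 .
\]
Hence $\bar\theta$ is interpolated by some $\bar f\in\F$. Also $P_{ij}:=M^{ij}[1]$ defines an element of $\mathcal U(a,b)$.

For $t\in(0,1)$, replacing each $M^{ij}$ by $(1-t)M^{ij}+t\,a_ib_jM$ preserves feasibility and the mean, and changes the objective by $O(t)$. To prove $\err(\bar f)\le\rho\sqrt v$ we may therefore assume that all $P_{ij}$ are positive.

\medskip\noindent\emph{Step 2: two sources with a common target.} Draw $(I,J)$ with law $P$. Given $(I,J)$, draw a Gaussian vector $\Theta=(U,Z)$ with moment matrix $M^{IJ}/P_{IJ}$. Given $(I,J,\Theta)$, let $K=k$ with probability $P_{kJ}/b_J$. Then $(K,J)$ has the same law as $(I,J)$, and $K$ is independent of $(I,\Theta)$ given $J$. By the marginal constraints in~\eqref{eq:sdp}, the conditional moment matrix of $\Theta$ equals $M$, whether we condition on $I$, on $J$, or on $(J,K)$.

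In Steps 2 and 3, $\dotp{\cdot}{\cdot}$ and $\|\cdot\|$ denote the $L^2$ inner product and norm of random vectors. We write $X^\circ=X-\E[X\mid J]$; the map $X\mapsto X^\circ$ is an orthogonal projection. Put
\[
p=y_J-Z_I,\qquad h=Z_I-\bar z_I,\qquad h'=Z_K-\bar z_K .
\]
Then $\|p\|^2=v$. Using the coupling $P$ for $\bar f$ gives
\begin{equation}\label{eq:goal}
\err(\bar f)\le\|y_J-\bar z_I\|=\|p+h\| .
\end{equation}
The statement on conditional moments gives
\[
\E U_K=\E U_I,\qquad \|h'\|=\|h\|,\qquad \E[h'\mid J,K]=0 .
\]
Define
\[
\chi=x_I^\circ,\qquad \zeta=Z_I^\circ=-p^\circ,\qquad \gamma=\E[h'\mid I,J,\Theta],\qquad \eta=h^\circ+\gamma .
\]
Note that $\gamma^\circ=\gamma$, $\|\gamma\|\le\|h\|$ and $\bar z_I^\circ=\zeta-h^\circ$. We claim that
\begin{align}
\|x_K-x_I\|^2&=2\|\chi\|^2,\label{eq:i1}\\
\dotp{Z_I}{x_K-x_I}&=-\dotp{\zeta}{\chi},\label{eq:i2}\\
\dotp{Z_K-Z_I}{x_K-x_I}&=\dotp{2\zeta-\eta}{\chi},\label{eq:i3}\\
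\|Z_K-Z_I\|^2&=2\|\zeta\|^2-2\dotp{\zeta}{\eta}+2\|h\|^2.\label{eq:i4}
\end{align}
We have $x_K-x_I=x_K^\circ-\chi$, and $x_K^\circ$ is orthogonal to every function of $(I,J,\Theta)$. This proves \eqref{eq:i1} and~\eqref{eq:i2}. For~\eqref{eq:i3}, write $Z_K=\bar z_K+h'$ and combine~\eqref{eq:i2} with
\[
\dotp{\bar z_K}{x_K^\circ-\chi}=\dotp{\bar z_I^\circ}{\chi}=\dotp{\zeta-h^\circ}{\chi},\qquad
\dotp{h'}{x_K^\circ-\chi}=-\dotp{\gamma}{\chi}.
\]
For~\eqref{eq:i4}, the three terms on the right of $\bar z_K-Z_I=\bar z_K^\circ-\zeta-\E[h\mid J]$ are pairwise orthogonal, so
\[
\|\bar z_K-Z_I\|^2=\|\zeta-h^\circ\|^2+\|\zeta\|^2+\|h-h^\circ\|^2=2\|\zeta\|^2-2\dotp{\zeta}{h^\circ}+\|h\|^2 .
\]
Adding $2\dotp{h'}{\bar z_K-Z_I}=-2\dotp{\gamma}{\zeta}$ and $\|h'\|^2=\|h\|^2$ gives~\eqref{eq:i4}.

\medskip\noindent\emph{Step 3: the ratio.} Since $g_{ii}=0$, the constraints of~\eqref{eq:sdp} give
\[
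\E\,g_{IK}(\Theta)=\sum_{i,j,k}\frac{P_{kj}}{b_j}M^{ij}[g_{ik}]\ge0 .
\]
Substitute \eqref{eq:i1}--\eqref{eq:i4} into~\eqref{eq:g}, divide by $2$, and complete the square in $\chi$:
\begin{align*}
\|h\|^2&\le\dotp{(L+\ell)\zeta-\ell\eta}{\chi}-\ell L\|\chi\|^2-\|\zeta\|^2+\dotp{\zeta}{\eta}\\
&\le\frac{\|(L+\ell)\zeta-\ell\eta\|^2}{4\ell L}-\|\zeta\|^2+\dotp{\zeta}{\eta}
=\frac{\|(L-\ell)\zeta+\ell\eta\|^2}{4\ell L}.
\end{align*}
With $s=\sqrt{L/\ell}>1$, this reads
\[
2s\|h\|\le\big\|\big(h-(s^2-1)p\big)^\circ+\gamma\big\|\le\|h-(s^2-1)p\|+\|h\| .
\]
Subtract $\|h\|$ and square:
\[
4s(s-1)\|h\|^2+2(s^2-1)\dotp{p}{h}\le(s^2-1)^2\|p\|^2 .
\]
Put $c=(s+1)/(4s)\in(0,1)$, so that $s^2-1=4s(s-1)c$. Dividing by $4s(s-1)$ and adding $c^2\|p\|^2$ gives $\|h+cp\|^2\le c^2(2s-1)^2\|p\|^2$. Therefore
\[
\|p+h\|\le(1-c)\|p\|+c(2s-1)\|p\|=\Big(1+\frac{s^2-1}{2s}\Big)\|p\|=\rho\sqrt v .
\]
By~\eqref{eq:goal}, this is the claimed bound.

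\medskip\noindent\emph{Step 4: running time.} We use the theorem of Gr\"otschel, Lov\'asz and Schrijver as stated by \citet[Theorem~1.1]{deklerk}. Consider a rational SDP in equality form. Suppose we know a rational feasible point $X_0$ and radii $r_1,r_2>0$ such that, within the affine space of the equalities, the feasible set lies between the balls of radii $r_1$ and $r_2$ around $X_0$. Then an exactly feasible rational point, optimal within $\eps'$, can be found in time polynomial in the size of the data and of $X_0$, in $\log(r_2/r_1)$ and in $\log(1/\eps')$.

Let $\theta^0$ represent the potential $\frac{L+\ell}4\|\cdot\|^2$. Then $g_{ik}(\theta^0)=\frac14(L-\ell)^2\|x_k-x_i\|^2>0$ for $k\neq i$. The moment matrix $M^0$ of $\mathcal N(\theta^0,t\,\mathrm{Id})$ is positive definite, and $M^0[g_{ik}]=g_{ik}(\theta^0)-2dt$ is positive for some rational $t>0$ of polynomial size. So $M=M^0$, $M^{ij}=a_ib_jM^0$ is strictly feasible.

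Let $B$ bound the norms of all $x_i$ and $y_j$. Then $\OPT\le(L+1)B$. A minimizer $\theta_\star$ of~\eqref{eq:ssnb}, normalized by $u_1=0$, thus has $\sqrt{a_i}\|z_i\|\le(L+2)B$, and $|u_i|\le2B\max_k\|z_k\|$ by convexity. We can therefore compute an integer $B'$ of polynomial size that exceeds both $1+\|\theta_\star\|^2$ and $1+\tr M^0$. Add the constraint $\tr M\le B'$ to~\eqref{eq:sdp}. The value is still at most $\OPT^2$, and the feasible set is now bounded because $0\preceq M^{ij}\preceq M$. Collect the matrices and the slack variables in one block-diagonal matrix. The strictly feasible point is then a positive definite rational matrix of polynomial size, so the quoted theorem applies with $\log(r_2/r_1)$ polynomial. By Step~3, for any $\eps''\in(0,1)$ we obtain a feasible $\theta$ with error
\begin{equation}\label{eq:additive}
e\le\rho\,\OPT+\eps''
\end{equation}
in time polynomial in the input length and $\log(1/\eps'')$.

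It remains to remove the additive term. Let $Q$ be a common denominator of the numbers defining $\mu,\nu,\ell,L$, and compute an optimal vertex $P$ of $\mathcal U(a,b)$ for $\theta$. Its entries are multiples of $1/Q$, so $P_{ij}>0$ implies $\|z_i-y_j\|\le e\sqrt Q$. Distinct targets are at least $1/Q$ apart, and the weights~\eqref{eq:w} are quadratic in $z$. Hence we can compute in advance a rational $e_0\in(0,1)$ of polynomial size such that $e\le e_0$ has two consequences. First, each row $i$ of $P$ has a single nonzero entry, in a column $j(i)$. Second, replacing every $z_i$ by $y_{j(i)}$ changes the weight of every simple cycle by less than $Q^{-4}$. The old cycle weights are nonpositive and the new ones are multiples of $Q^{-4}$, so the new ones are nonpositive too. Lemma~\ref{lem:cycle} and its proof then give, in polynomial time, a potential with error $0$.

Run the algorithm with $\eps''=e_0\eps/(1+\eps)$. If $e\le e_0$, return this exact potential. Otherwise \eqref{eq:additive} gives $e\le\rho\,\OPT+e\eps/(1+\eps)$, that is, $e\le(1+\eps)\rho\,\OPT$. \qed

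\paragraph{Proof of Theorem~\ref{thm:hard}.}
A Label Cover instance consists of a biregular bipartite graph with sides $V,V'$ and a map $\pi_{vv'}:\range q\to\range{q'}$ for each edge $vv'$. Labels $i_v\in\range q$ and $j_{v'}\in\range{q'}$ satisfy the edge $vv'$ if $\pi_{vv'}(i_v)=j_{v'}$. We use the following consequence of the PCP theorem and parallel repetition \citep{arora,raz}; see \citet{feige} for biregularity. For every $\gamma>0$ there are constants $q,q'\ge2$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than a fraction $\gamma$ of them.

\medskip\noindent\emph{Step 1: constants.} Multiplying $\ell$, $L$ and the targets by a common positive factor multiplies $\OPT$ by that factor. We may thus assume $L-\ell=1$. Then~\eqref{eq:w} is inverted by $x=\alpha+\beta$ and $z=L\alpha+\ell\beta$.

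Recall that $\psi(a)=(a-\ell)(L-a)$. Fix a rational $t\in(\rho',\rho)$. Let $H=2\ell L/(\ell+L)$ if $\ell>0$, and $H=1/(2t^2)$ if $\ell=0$. Then $\psi(H)/H^2$ equals $(\rho-1)^2$ in the first case and $2t^2-1$ in the second. In both cases $(t-1)^2H^2\le\psi(H)$ and $0<H\le(L+\ell)/2$. Put
\[
c=tH,\qquad\lambda=2(t-1)H,\qquad\text{so that}\quad 2c-\lambda=2H .
\]
The numbers $c$ and $c-\lambda$ are $H\pm(t-1)H$. Hence $\psi(c)+\psi(c-\lambda)=2\psi(H)-2(t-1)^2H^2$ and $\psi(c)\ge\psi(c-\lambda)$. It follows that
\begin{equation}\label{eq:psi}
\psi(c)+\psi(c-\lambda)\ge0,\qquad\psi(c)\ge0,\qquad \ell\le c\le L .
\end{equation}
Since $c/H=t>\rho'$, we can choose $\eps$, the reciprocal of a positive integer, with
\begin{equation}\label{eq:gap}
\frac{2c-\eps}{1+3\eps}>\rho'\,(2H+2\eps\lambda).
\end{equation}
Take a Label Cover instance with $\gamma=\eps^4$. From now on, the constants in $O(\cdot)$ depend only on $\ell,L,t,\eps,q,q'$. Let $D=\max(D_0,|V||V'|)$, where $D_0$ is a sufficiently large integer constant, and put
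\[
T=D^3,\qquad R=D^5 .
\]

\medskip\noindent\emph{Step 2: the measures.} There are three kinds of clusters, $O(D)$ in total:
\begin{itemize}
\item a \emph{cube} $v$ for each $v\in V$;
\item a \emph{relay} $(v,i,\sigma)$ for each $v\in V$, $i\in\range q$ and $\sigma\in\{\pm1\}$;
\item a \emph{counter} $(v',j)$ for each $v'\in V'$ and $j\in\range{q'}$.
\end{itemize}
For every edge $vv'$ and all $i,j,\sigma$, draw the arcs
\[
(v,i,\sigma)\to v,\qquad v\to(v',j),\qquad (v',\pi_{vv'}(i))\to(v,i,\sigma).
\]
We work in the space with orthonormal basis $e_0,e_1,\dots,e_q$ and one further vector $e_C$ for each cluster $C$. We identify $\xi\in\{\pm1\}^q$ with $\sum_{i=1}^q\xi_ie_i$. Put
\[
A_C=-T\sum_{C'\ne C,\ C\not\to C'}e_{C'},\qquad B_C=Te_C .
\]
These vectors have norm $O(D^{7/2})$, and
\begin{equation}\label{eq:tags}
\dotp{A_C}{B_{C'}-B_C}=\begin{cases}0&\text{if }C'=C\text{ or }C\to C',\\-T^2&\text{otherwise.}\end{cases}
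\end{equation}
Two distinct clusters are never joined in both directions. If $C\not\to C'$, then $A_C$ and $A_{C'}$ differ by $T$ along $e_{C'}$. Therefore
\begin{equation}\label{eq:sep}
\|A_C-A_{C'}\|\ge T\qquad\text{for all }C\ne C' .
\end{equation}

The cube $v$ contains one source point $(v,\xi)$ for each even $\xi\in\{\pm1\}^q$. Each relay and each counter contains one source point, which bears the name of its cluster. A source point $p$ is located at $x_p=\alpha_p^0+\beta_p^0$ and has the reference gradient $z_p^0=L\alpha_p^0+\ell\beta_p^0$, where:
\begin{center}
\begin{tabular}{llll}
\toprule
point $p$&$\alpha_p^0$&$\beta_p^0$&mass\\
\midrule
$(v,\xi)$&$A_v+(c-\ell)\xi$&$B_v+(L-c)\xi$&$2^{1-q}/|V|$\\
$r=(v,i,\sigma)$&$A_r+R\sigma e_i$&$B_r+(L-c)\sigma e_i$&$\eps^{-2}/|V|$\\
$k=(v',j)$&$A_k$&$B_k+\eps Re_0$&$\eps^4/|V'|$\\
\bottomrule
\end{tabular}
\end{center}
In particular $z^0_{(v,\xi)}=LA_v+\ell B_v+c\xi$. The targets of the cube $v$ are the points $LA_v+\ell B_v+c\xi'$ with $\xi'$ odd, each of mass $2^{1-q}/|V|$. A relay or counter $p$ has the single target $z_p^0$, with the same mass as $p$. Each cluster thus has equal source and target mass, and the cubes together have mass $1$.

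The total mass is the constant $\Lambda=1+2q\eps^{-2}+q'\eps^4$. We compute errors with these unnormalized masses; normalizing divides all squared errors by $\Lambda$. The construction takes polynomial time, and all numerators and denominators are polynomially bounded.

We write candidate gradients as $z_p=z_p^0+h_p$. In~\eqref{eq:w} we then have $\alpha_p=\alpha_p^0+h_p$ and $\beta_p=\beta_p^0-h_p$.

\medskip\noindent\emph{Step 3: satisfiable instances.} Suppose that labels $i_v,j_{v'}$ satisfy all edges. Choose
\[
h_{(v,\xi)}=-\lambda\xi_{i_v}e_{i_v},\qquad h_{(v,i,\sigma)}=0,\qquad h_{(v',j)}=\frac{2\lambda}\eps\one{j=j_{v'}}\,e_0 .
\]
We check condition (b) of Lemma~\ref{lem:cycle} with $\phi_{(v,i,\sigma)}=-R\lambda\one{i=i_v}$ and $\phi=0$ at all other points. In the cube $v$ write $c_i=c-\lambda\one{i=i_v}$, so that
\[
\alpha_{(v,\xi)}=A_v+\sum_i(c_i-\ell)\xi_ie_i,\qquad\beta_{(v,\xi)}=B_v+\sum_i(L-c_i)\xi_ie_i .
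\]
By~\eqref{eq:psi}, $\sum_{i\in S}\psi(c_i)\ge0$ whenever $|S|\ge2$. There are five kinds of pairs of distinct points, and in each we use~\eqref{eq:tags}.
\begin{enumerate}
\item From $(v,\xi)$ to $(v,\xi')$, the weight is $-2\sum_{i:\,\xi_i\ne\xi'_i}\psi(c_i)$. It is nonpositive, since two even vertices differ in at least two coordinates.
\item From $r=(v,i,\sigma)$ to $(v,\xi)$, the weight is $R\big((L-c_i)\sigma\xi_i-(L-c)\big)\le R(c-c_i)=-\phi_r$.
\item From $(v,\xi)$ to a counter $k$ with $v\to k$, the weight is $-\sum_{i=1}^q\psi(c_i)\le0$.
\item From $k=(v',j)$ to $r=(v,i,\sigma)$ with $k\to r$, the weight is
\[
\dotp{h_k}{h_k-\eps Re_0}=\big(4\lambda^2\eps^{-2}-2R\lambda\big)\one{j=j_{v'}}\le-R\lambda\one{j=j_{v'}}\le\phi_r .
\]
The last inequality holds because $i=i_v$ implies $j=\pi_{vv'}(i_v)=j_{v'}$.
\item In all other cases the weight is $-T^2+O(R)$. Indeed, apart from $A_C$ and $B_C$, the only terms of $\alpha$ and $\beta$ that are not $O(1)$ are $R\sigma e_i$ in $\alpha$ and $\eps Re_0$ in $\beta$, and these are orthogonal. As $T^2=DR$, the weight is below $-R\lambda$, hence below every difference of two values of $\phi$.
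\end{enumerate}
So these gradients come from some $f\in\F$. Send $(v,\xi)$ to the target of its cube obtained by flipping coordinate $i_v$, which is at distance $2c-\lambda=2H$. Send each relay and counter to its own target. This gives
\begin{equation}\label{eq:yes}
\err(f)^2\le4H^2+\eps^4(2\lambda/\eps)^2\le(2H+2\eps\lambda)^2 .
\end{equation}
If $\lambda$ is replaced by $0$, the five checks use no labeling. Hence, \emph{for every instance, the reference gradients $z^0_p$ can be interpolated in $\F$.}

\medskip\noindent\emph{Step 4: good potentials preserve the clusters.} Let $f\in\F$ have error $e\le2c$, and put $h_p=\nabla f(x_p)-z_p^0$. All masses are multiples of $1/N$, where $N=2^{q-1}\eps^{-4}|V||V'|=O(D)$. So there is an optimal coupling whose entries are multiples of $1/N$. Every gradient and target that it links are within distance $e\sqrt N=O(\sqrt D)$.

Suppose this coupling moves mass between different clusters. Since each cluster is balanced, there are distinct clusters $C_1,\dots,C_s$, with $s\ge2$, and source points $p_a\in C_a$ such that $p_a$ is linked to a target of $C_{a+1}$ (indices modulo $s$). Within a cluster, all targets and reference gradients are at distance $O(1)$ from each other. Hence $\nabla f(x_{p_a})=z^0_{p_{a+1}}+O(\sqrt D)$. Also $\|x_p\|=O(R)$ for all $p$. We use the convexity of $f$, then \eqref{eq:strict} for the reference gradients, together with~\eqref{eq:sep}:
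\begin{align*}
0\ge\sum_a\dotp{\nabla f(x_{p_a})}{x_{p_{a+1}}-x_{p_a}}
&\ge\sum_a\dotp{z^0_{p_{a+1}}}{x_{p_{a+1}}-x_{p_a}}-s\,O(R\sqrt D)\\
&\ge s\big(\tfrac12D^6-O(D^{11/2})\big).
\end{align*}
This is impossible for large $D_0$. So the coupling stays within clusters, and $\|h_p\|=O(\sqrt D)$ for all $p$.

Let $d_{v,\xi}$ be the distance from $\nabla f(x_{(v,\xi)})$ to the nearest target of the cube $v$. Each of the three kinds of clusters contributes at most $e^2$ to the cost. With $v$, $v'$ and even $\xi$ uniformly distributed, we obtain
\begin{equation}\label{eq:budget}
\E_{v,\xi}\,d_{v,\xi}^2\le e^2,\qquad
\E_v\sum_{i,\sigma}\|h_{(v,i,\sigma)}\|^2\le\eps^2e^2,\qquad
\E_{v'}\sum_j\|h_{(v',j)}\|^2\le\eps^{-4}e^2 .
\end{equation}

\medskip\noindent\emph{Step 5: unsatisfiable instances.} Suppose that no labeling satisfies more than a fraction $\eps^4$ of the edges, and let $f$ be as in Step~4. For each cube point $p=(v,\xi)$, choose a nearest target of the cube. Its sign vector is odd, so it differs from $\xi$ in some coordinate $i=i(v,\xi)$. Looking along $e_i$ and along $e_0$ gives
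\begin{equation}\label{eq:dist}
d_{v,\xi}\ge2c+\xi_i\dotp{h_p}{e_i},\qquad d_{v,\xi}\ge|\dotp{h_p}{e_0}| .
\end{equation}
Let $v'$ be a neighbor of $v$, and put $r=(v,i,\xi_i)$ and $k=(v',\pi_{vv'}(i))$. Then $r\to v\to k\to r$. The inner product of any $h$ with any $A_C$ or $B_C$ is $O(D^4)$. By~\eqref{eq:tags},
\begin{align*}
w(r,p)&=R\,\xi_i\dotp{h_r-h_p}{e_i}+O(D^4),\\
w(p,k)&=\eps R\,\dotp{h_p}{e_0}+O(D^4),\\
w(k,r)&=-\eps R\,\dotp{h_k}{e_0}+O(D^4).
\end{align*}
In the first line we used that $\beta_p^0$ and $\beta_r^0$ have the same coordinate along $e_i$. By Lemma~\ref{lem:cycle}, the sum of the three weights is nonpositive. Dividing by $R=D^5$ and using~\eqref{eq:dist}, we get
\begin{equation}\label{eq:triangle}
2c\le(1+\eps)\,d_{v,\xi}+\|h_r\|+\eps\|h_k\|+O(1/D).
\end{equation}

Average~\eqref{eq:triangle} over a uniform edge $vv'$ and an independent uniform even $\xi$. By biregularity, $v$ and $v'$ are both uniform. From~\eqref{eq:budget} we get $\E\,d_{v,\xi}\le e$ and $\E\|h_r\|\le\eps e$. To bound the counter term, fix $\xi$. Let $\omega_{v'j}$ be the fraction of the neighbors $v$ of $v'$ with $\pi_{vv'}(i(v,\xi))=j$. Label each $v$ by $i(v,\xi)$, and each $v'$ by a maximizer $j$ of $\omega_{v'j}$. This labeling satisfies a fraction $\E_{v'}\max_j\omega_{v'j}$ of the edges. Hence
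\[
\E_{v'}\sum_j\omega_{v'j}^2\le\E_{v'}\max_j\omega_{v'j}\le\eps^4 .
\]
By the Cauchy--Schwarz inequality and~\eqref{eq:budget},
\[
\E\big[\|h_k\|\ \big|\ \xi\big]=\E_{v'}\sum_j\omega_{v'j}\|h_{(v',j)}\|\le\eps^2\cdot\eps^{-2}e=e .
\]
Thus $2c\le(1+3\eps)e+O(1/D)$. For large $D_0$ we conclude that
\begin{equation}\label{eq:no}
\err(f)\ge\frac{2c-\eps}{1+3\eps}.
\end{equation}
This also holds trivially when $\err(f)>2c$, so it holds for all $f\in\F$. By \eqref{eq:gap}, \eqref{eq:yes} and~\eqref{eq:no}, the theorem follows with $\tau=(2H+2\eps\lambda)^2/\Lambda$. \qed

\paragraph{Proof of Proposition~\ref{prop:local}.}
As above, assume $L-\ell=1$. We reduce from 3-SAT with three distinct variables in each clause. Number the occurrences of literals by $o\in\range N$. Call $t\in\{0,1\}^N$ \emph{valid} if every clause contains an occurrence with $t_o=1$, and no two occurrences of opposite literals both have value $1$. The formula is satisfiable if and only if a valid $t$ exists.

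Order the three occurrences in each clause cyclically. For $o\ne o'$ put
\[
\omega_{oo'}(t)=\begin{cases}1-3t_o&\text{if $o'$ follows $o$ in a clause,}\\
N(2t_o+2t_{o'}-3)&\text{if $o$ and $o'$ are opposite literals,}\\
-N&\text{otherwise.}\end{cases}
\]
If $t$ is not valid, then a clause or a pair of opposite literals is a cycle of positive $\omega$-weight. If $t$ is valid, clause cycles have nonpositive weight. Every other simple cycle then has an arc of weight at most $-N$, and at most $N-1$ further arcs, each of weight at most $1$. So $t$ is valid if and only if no simple cycle has positive $\omega$-weight.

We now realize these weights geometrically. Write $\omega_{oo'}(t)=c_{oo'}+p_{oo'}t_o+r_{oo'}t_{o'}$. In $\R^{3N}$, with orthonormal basis $(e_o,e'_o,e''_o)_o$, put
\[
\alpha_o^0=9e''_o+\sum_{o'\ne o}\big(S_{oo'}e'_{o'}-r_{oo'}e_{o'}\big),\qquad
\beta_o^0=e'_o+\sum_{o'\ne o}(p_{o'o}-1)e_{o'} .
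\]
The number $\dotp{\alpha_o^0}{\beta_{o'}^0-\beta_o^0}$ equals $S_{oo'}$ plus an integer that does not depend on $S$. Choose $S$ so that it equals $c_{oo'}$. Let $x_o=\alpha_o^0+\beta_o^0$ and $z_o^0=L\alpha_o^0+\ell\beta_o^0$. For the gradients $z_o=z_o^0+t_oe_o$, the identity $t_o^2=t_o$ gives
\[
w(o,o')=\dotp{\alpha_o^0+t_oe_o}{\beta_{o'}^0-\beta_o^0-t_{o'}e_{o'}+t_oe_o}=\omega_{oo'}(t).
\]
By Lemma~\ref{lem:cycle}, these gradients can be interpolated at the points $x_o$ if and only if $t$ is valid.

The first cell contains the points $x_o$. The second contains the points $x'_o=2z_o^0/(L+\ell)+b$, where the integer vector $b$ is chosen so that a coordinate hyperplane, suitably shifted, strictly separates the two families. At the points $x'_o$, any gradients $z_o^0+h_o$ with $h_o\in\{0,e_o\}$ can be interpolated. To see this, take $u_o=\frac{L+\ell}4\|x'_o-b\|^2$. For $o\neq o'$, the vector $\Delta=x'_{o'}-x'_o$ has norm at least $9$, because of its $e''$ coordinates. By~\eqref{eq:g2},
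\[
g_{oo'}=\tfrac14\|\Delta\|^2-\dotp{h_o+h_{o'}}{\Delta}-\|h_{o'}-h_o\|^2\ge\tfrac14\|\Delta\|^2-2\|\Delta\|-2>0 .
\]

The targets are the points $z_o^0$ and $z_o^0+e_o$. Give each of the two sources and two targets indexed by $o$ the mass $N+o$, and normalize. Any two sources together are heavier than any target. A map that pushes $\mu$ onto $\nu$ is therefore a bijection between atoms that preserves their masses. It sends $x_o$ to $z_o^0+t_oe_o$ and $x'_o$ to $z_o^0+(1-t_o)e_o$, for some $t\in\{0,1\}^N$. Such a map is feasible if and only if $t$ is valid. The minimum of the local program is attained, since the feasible $z$ form a closed set by Lemma~\ref{lem:cycle}(c) and the error is continuous and coercive in $z$. Its value is thus $0$ if and only if the formula is satisfiable. \qed

\paragraph{Proof of Proposition~\ref{prop:stat}.}
As $\hat f$ is convex, $\nabla\hat f$ is an optimal map from $\mu$ to its image, so $\widehat W_2=W_2(\mu,\nabla\hat f_\sharp\mu)$. The first inequality is then the triangle inequality. Put $\Delta=L\,W_2(\hat\mu,\mu)+W_2(\hat\nu,\nu)$. Every $f\in\F$ has an $L$-Lipschitz gradient, so $|W_2(\nabla f_\sharp\mu,\nu)-W_2(\nabla f_\sharp\hat\mu,\hat\nu)|\le\Delta$. Applying this to $\hat f$ and to an arbitrary $f\in\F$ gives
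\[
W_2(\nabla\hat f_\sharp\mu,\nu)\le\Delta+r\,W_2(\nabla f_\sharp\hat\mu,\hat\nu)\le(1+r)\Delta+r\,W_2(\nabla f_\sharp\mu,\nu).
\]
It remains to take the infimum over $f$. \qed

\end{document}
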